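\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capacity of the Gaussian Two-way Relay Channel without Direct
Links to within $\frac{1}{8}$ Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real Gaussian two-way relay channel with full-duplex
nodes and no link between the two sources. Nam, Chung, and Lee
approached its cut-set bound to within $\frac12$ bit per user, and a
gap of $0.2658$ bit was obtained later. We reduce the gap to
$\frac18$ bit per user for all transmit powers and noise variances.
Our scheme combines scaled lattice codes and decode-and-forward with
a mode in which the relay sends a quantized version of its
observation over the ordinary downlink, and the sources use it to
save power. The sources thus adapt to their past received signals, as
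the channel model permits. For encoders that do not adapt, we prove a
gap of $\frac{\log_2 e}{4e}<0.1327$ bit, again for all channel
parameters.
\end{abstract}

\section{Introduction} \label{SEC:Intro}

In a two-way relay channel (TRC), each of two source nodes has a
message for the other, and a third node relays in both directions.
The Gaussian TRC with full-duplex nodes and no direct link is a
standard test case for coding in wireless networks, because the relay
can be useful without learning either message. Its capacity region is
not known in general. Schemes are therefore often compared by their
largest distance from the cut-set bound over all channel parameters.

Avestimehr, Sezgin, and Tse \cite{AST} obtained a gap of three bits.
Compress-and-forward and noisy network coding give $\frac12$ bit
\cite{GTN,NNC}. For the symmetric channel, Wilson \emph{et al.}
\cite{WNPS} let the relay decode the sum of two lattice codewords.
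They also proposed time sharing between this scheme and
decode-and-forward (DF), which is the better of the two at low signal
to noise ratios (SNRs). Nam, Chung, and Lee \cite{NCL} used a lattice
chain to treat arbitrary powers and noise variances. Their gap is at
most $\frac12$ bit per user and vanishes at high SNR.

Several refinements followed. By adding time sharing to a lattice
chain scheme, Ghasemi-Goojani and Behroozi \cite{GB} obtained a gap
of at most $0.2658$ bit per user ($0.167$ bit for one of the users in
part of the parameter range), and they reported $0.334$ bit for the
sum rate. These are the smallest uniform gaps that we know of in the
literature. Other regions were derived by rate splitting and
superposition \cite{OKJ,ZV}. Zhu and Gastpar \cite{ZG} enlarged the
region of \cite{NCL} by scaling the two lattice codes differently,
and Lim \emph{et al.} \cite{LFPNG} showed that discrete inputs can
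beat both pure lattice decoding and pure DF at some SNRs.

In this paper, we show that the gap for this channel is at most
$\frac18$ bit per user\footnote{All gaps are per real dimension.},
and hence at most $\frac14$ bit for the sum rate. The model of
\cite{NCL} lets a source adapt its input to what it has received, but
the scheme given there does not do so. Our starting point is that a
scheme aiming at a gap $\delta$ always has a spare rate $\delta$ on
the downlink. We spend this rate on a coarse description of the
relay's observation. Each source then subtracts from its next
transmission the part that can be predicted from the description, and
the relay adds that part back. We show that the downlink pays only for
what the description says about the relay's \emph{noise}, since what
it says about the messages has to be delivered anyway.

The building blocks have precedents. Our lattice rates are those of
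\cite{ZG}. The two-step uplink signal is in the style of the linear
feedback codes for the multiple access channel (MAC) of Ozarow
\cite{Ozarow} and of Lapidoth and Wigger \cite{LW}, and compressed
feedback for the MAC was studied by Shaviv and Steinberg \cite{SS}.
In those works the feedback has a link of its own, whereas here it
competes with the messages. The downlink code follows Tuncel
\cite{Tuncel}. Our contributions are the feedback mode for the TRC
with its downlink cost, and a duality argument that bounds the gap
for all asymmetric channels at once. Without adaptation, the same
argument gives $\frac{\log_2 e}{4e}$ bit. We show that no time sharing
of our lattice and DF modes has a smaller uniform gap, so the
feedback mode improves on the time sharing of \cite{WNPS} even for
the symmetric channel.

Section \ref{SEC:Model} fixes the model, and Section \ref{SEC:Cutset}
recalls the cut-set bound. The results are stated and proved in
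Section \ref{SEC:ACH}. Section \ref{SEC:Conclusion} contains closing
remarks.

\section{System Model} \label{SEC:Model}

We use the model of \cite{NCL}. Logarithms are natural and rates are
in nats unless bits are specified. For $i\in\{1,2\}$ and a code of
length $n$, the notation is as follows:
\begin{itemize}
\item $W_i$: the message of node $i$, of rate $R_i$, wanted by node
$3-i$;
\item $X_i^{(t)}$, $X_R^{(t)}$: the real inputs of node $i$ and of
the relay at time $t$;
\item $Y_i^{(t)}$, $Y_R^{(t)}$: the corresponding outputs.
\end{itemize}
The messages are independent and uniform. The uplink and downlink are
\begin{equation*}
Y_R^{(t)}=X_1^{(t)}+X_2^{(t)}+Z_R^{(t)},\qquad
Y_i^{(t)}=X_R^{(t)}+Z_i^{(t)},
\end{equation*}
with independent white Gaussian noises of variances $\sigma_R^2$ and
$\sigma_i^2$. The relay input $X_R^{(t)}$ is a function of the earlier
outputs at the relay. The input $X_i^{(t)}$ is a function of $W_i$
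and the earlier outputs at node $i$. We call the encoders
\emph{non-adaptive} if each $X_i^{(t)}$ depends on $W_i$ only. The
energies of the three input sequences may never exceed $nP_1$,
$nP_2$, and $nP_R$, respectively. All powers and variances are
positive, and we rescale the uplink so that $\sigma_R^2=1$.

Each source estimates the other message from its own message and its
outputs. The capacity region is the closure of the set of rate pairs
for which the average probability that either estimate is wrong can
be driven to zero. We call its points achievable.

\section{An upper bound for the capacity region} \label{SEC:Cutset}

Let
\begin{equation*}
C_i=\frac12\ln(1+P_i),\qquad
D_i=\frac12\ln\left(1+\frac{P_R}{\sigma_{3-i}^2}\right)
\end{equation*}
be the capacities of the uplink and the downlink that $W_i$ has to
cross. The cut-set bound, as evaluated in \cite{NCL}, states that
every achievable pair satisfies
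\begin{equation}
R_i\le\min\{C_i,D_i\},\qquad i=1,2. \label{EQ:Cutset}
\end{equation}

\section{An achievable rate region for the Gaussian TRC}
\label{SEC:ACH}

Write $[x]^+=\max\{x,0\}$. Our main result is the following.

\begin{theorem} \label{TH:Main}
Consider the Gaussian TRC of Section \ref{SEC:Model} with arbitrary
powers and noise variances.

\noindent a) Every rate pair with
\begin{equation*}
R_i\le\left[\min\{C_i,D_i\}-\frac{\ln2}{8}\right]^+,\qquad i=1,2,
\end{equation*}
is achievable. Thus (\ref{EQ:Cutset}) is within $\frac18$ bit per
user of the capacity region.

\noindent b) Every rate pair with
\begin{equation*}
R_i\le\min\left\{\left[C_i-\frac1{4e}\right]^+,\,D_i\right\},
\qquad i=1,2,
\end{equation*}
is achievable with non-adaptive encoders.
\end{theorem}

We derive Theorem \ref{TH:Main} from a more general region. A
\emph{mode} is a vector $(r_1,r_2,p_1,p_2,\xi)$, consisting of two
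uplink rates, two powers, and a downlink overhead, of one of the
following three types.
\begin{itemize}
\item A \emph{DF mode} has $\xi=0$, $p_i\ge0$,
$0\le r_i\le\frac12\ln(1+p_i)$, and
$r_1+r_2\le\frac12\ln(1+p_1+p_2)$.
\item The \emph{lattice mode} $\mathsf L(a_1,a_2;u_1,u_2)$, with
$a_i,u_i>0$, has $\xi=0$ and
\begin{equation}
p_i=a_i^2,\qquad r_i=\left[\frac12\ln\frac{u_i^2}{N}\right]^+,\qquad
N=1+(u_1-a_1)^2+(u_2-a_2)^2. \label{EQ:Lmode}
\end{equation}
\item The \emph{feedback mode} $\mathsf F(q_1,q_2;\tau)$, with
$q_i>0$ and $0<\tau<1$, has
\begin{equation}
p_i=q_i-\frac{\tau q_i^2}{2(1+\tau(q_1+q_2))},\qquad
r_i=\frac14\ln(1+2q_i),\qquad \xi=\frac14\ln\frac1{1-\tau}.
\label{EQ:Fmode}
\end{equation}
\end{itemize}
An \emph{operating point} is a finite convex combination of modes.

\begin{theorem} \label{TH:Region}
Let $(r_1,r_2,p_1,p_2,\xi)$ be an operating point with $p_i\le P_i$,
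$i=1,2$, and $\xi<\min\{D_1,D_2\}$. Then every rate pair with
\begin{equation*}
R_i\le\min\{r_i,\,D_i-\xi\},\qquad i=1,2,
\end{equation*}
is achievable. If $\xi=0$, non-adaptive encoders suffice.
\end{theorem}

The single lattice mode with $a_i=\sqrt{P_i}$ and
$u_i=a_i(1+\frac1{P_1+P_2})$ has
$r_i=[\frac12\ln(\frac{P_i}{P_1+P_2}+P_i)]^+$. Hence Theorem
\ref{TH:Region} contains the main theorem of \cite{NCL}.

Note also that Theorem \ref{TH:Main}a) cannot be obtained from the
first two types of modes. By the triangle and Cauchy--Schwarz
inequalities, a lattice mode satisfies
\begin{equation}
u_i^2\le N(1+p_i),\qquad 2u_1u_2\le u_1^2+u_2^2\le N(1+p_1+p_2).
\label{EQ:CS}
\end{equation}
With $s=1+p_1+p_2$, every lattice or DF mode therefore has
$r_1+r_2\le\max\{\frac12\ln s,\ln\frac s2\}\le\frac s{2e}$. The last
bound is preserved by convex combinations. For $P_1=P_2=e-1$, where
$C_i=\frac12$, it gives $\min\{r_1,r_2\}\le\frac12-\frac1{4e}$.

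Subsections \ref{SUB:Lattice}--\ref{SUB:Region} prove Theorem
\ref{TH:Region}, and Subsection \ref{SUB:Gap} deduces Theorem
\ref{TH:Main}.

Each mode is used on a \emph{segment} of $k$ uplink symbols, with
random codebooks known to all nodes. Within a segment, $W_i$ denotes
a message with $M_i=\lceil e^{k\rho_i}\rceil$ values, where
$0\le\rho_i<r_i$ or $\rho_i=0$. The relay decodes a \emph{label} $T$,
which together with either message determines the other. In the
feedback mode it also produces an \emph{index} $J$ halfway through
the segment; in the other modes $J$ is a constant. For now we suppose
that $J$ is handed to both sources. We will show that, for each
$\epsilon>0$, the following hold with probability tending to one as
$k\to\infty$.
\begin{itemize}
\item[(S1)] The relay decodes $T$ correctly, and node $i$ spends
energy at most $k(p_i+\epsilon)$.
\item[(S2)] From its own message, node $3-i$ can form a list that
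contains $J$. From its own message and $J$, it can form a list that
contains $T$. The two list sizes are bounded by two deterministic
numbers whose product is at most $M_ie^{k(\xi+3\epsilon)}$.
\end{itemize}
For a DF mode, take $T=(W_1,W_2)$. Then (S1) is the coding theorem for
the Gaussian MAC \cite{CT}, and (S2) is immediate.

\subsection{Lattice scheme for the uplink} \label{SUB:Lattice}

The rates (\ref{EQ:Lmode}) are a reparametrization of those in
\cite{ZG}. We include a short proof in the form that we need, using
the averaging method of \cite{Loeliger,WNPS}. It rests on Siegel's
mean value theorem \cite{Siegel}: for $k\ge2$ and $v>0$, there is a
random lattice $\Lambda\subset\mathbb R^k$ of covolume $v$ such that
\begin{equation}
E\sum_{\lambda\in\Lambda\setminus\{0\}}g(\lambda)=\frac1v\int g
\label{EQ:Siegel}
\end{equation}
for every nonnegative measurable $g$.

If $r_1r_2=0$, then (\ref{EQ:CS}) shows that the mode is also a DF
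mode. So let $r_1,r_2>0$, and choose $N<N'<N''$ with
$\rho_i<\frac12\ln(u_i^2/N'')$ for both $i$.

\vspace{2mm}{\bf Encoding}\vspace{2mm}

Let $v$ be the volume of a ball of radius $\sqrt{kN''}$, and let
$\mathcal B_i$ be the centered ball of radius $u_i\sqrt k$. Given
$\Lambda$, draw ${\bf d}_1,{\bf d}_2$ independently and uniformly from
a fundamental cell, and put
$\mathcal C_i=(\Lambda+{\bf d}_i)\cap\mathcal B_i$. Then
\begin{equation}
E\Big[\sum_{{\bf c}\in\mathcal C_i}g({\bf c})\,\Big|\,\Lambda\Big]
=\frac1v\int_{\mathcal B_i}g. \label{EQ:Dither}
\end{equation}
Thus $|\mathcal C_i|$ has mean $n_i=(u_i^2/N'')^{k/2}$. By
(\ref{EQ:Siegel}) and (\ref{EQ:Dither}),
\begin{equation*}
E\,|\mathcal C_i|(|\mathcal C_i|-1)=\frac1v\,E\sum_{\lambda\ne0}
{\rm Vol}\big(\mathcal B_i\cap(\mathcal B_i-\lambda)\big)=n_i^2,
\end{equation*}
so its variance is $n_i$. With probability tending to one we
therefore have $|\mathcal C_i|\ge n_i/2\ge M_i$ for both $i$;
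otherwise we declare an error. Messages are mapped into
$\mathcal C_i$ by a uniformly random injection. If ${\bf c}_i$ is the
image of $W_i$, node $i$ sends $(a_i/u_i){\bf c}_i$, whose energy is
at most $kp_i$.

\vspace{2mm}{\bf Decoding}\vspace{2mm}

The label is $T={\bf c}_1+{\bf c}_2$, and (S2) is again immediate. The
relay receives $T+\tilde{\bf Z}$, where
\begin{equation*}
\tilde{\bf Z}={\bf Z}_R+\sum_{i=1}^2(a_i/u_i-1){\bf c}_i .
\end{equation*}
It looks for a unique point of $\Lambda+{\bf d}_1+{\bf d}_2$ within
distance $\sqrt{kN'}$ of this vector. An error requires that
$\|\tilde{\bf Z}\|^2>kN'$, or that a nonzero point of $\Lambda$ lie
within $\sqrt{kN'}$ of $\tilde{\bf Z}$.

Each pair in $\mathcal C_1\times\mathcal C_2$ is used with probability
at most $4/(n_1n_2)$. By (\ref{EQ:Dither}), the probability of these
two events is thus at most four times its value when
${\bf c}_1,{\bf c}_2,\Lambda$ are independent and ${\bf c}_i$ is
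uniform on $\mathcal B_i$. In that case $\|\tilde{\bf Z}\|^2/k\to N$
in probability, so the first event has vanishing probability. By
(\ref{EQ:Siegel}), the second has probability at most
$(N'/N'')^{k/2}$. This proves (S1).

\subsection{Feedback scheme for the uplink} \label{SUB:Feedback}

Let $U_1,U_2,Z,Z_Q$ be independent zero-mean Gaussian variables with
variances $q_1$, $q_2$, $1$, and $(1-\tau)/\tau$. Put
\begin{equation*}
Y=U_1+U_2+Z,\qquad V=Y+Z_Q,\qquad
b_i=\frac{\tau q_i}{1+\tau(q_1+q_2)} .
\end{equation*}
Then $b_iV=E[U_i|V]$, and (\ref{EQ:Fmode}) says that
\begin{equation}
EU_i^2+E(U_i-b_iV)^2=2p_i,\qquad I(Y;V|U_1,U_2)=2\xi .
\label{EQ:Energy}
\end{equation}
Set $I=I(Y;V)$, $I_1=I(U_1;V|U_2)$, and $I_2=I(U_2;V)$. Since
$(U_1,U_2)\to Y\to V$ is a Markov chain,
\begin{equation}
I=I_1+I_2+2\xi. \label{EQ:Chain}
\end{equation}
Let $k=2m$. The letter $f$ denotes the marginal and conditional
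densities of $m$ independent copies of $(U_1,U_2,Y,V)$.

\vspace{2mm}{\bf Encoding}\vspace{2mm}

Draw $M_i$ codewords ${\bf U}_i(w)$ from $f({\bf u}_i)$ for each $i$,
and $K=\lceil e^{m(I+\epsilon)}\rceil$ codewords ${\bf V}(j)$ from
$f({\bf v})$, all independently. In the first half of the segment,
node $i$ sends ${\bf U}_i={\bf U}_i(W_i)$, and the relay receives
${\bf Y}={\bf U}_1+{\bf U}_2+{\bf Z}$. It quantizes ${\bf Y}$ with the
likelihood encoder \cite{SCP}, that is, it selects $J=j$ with
probability proportional to
\begin{equation*}
L_j=\frac{f({\bf V}(j)|{\bf Y})}{f({\bf V}(j))} .
\end{equation*}
Write ${\bf V}={\bf V}(J)$. In the second half, node 1 sends
${\bf U}_1-b_1{\bf V}$ and node 2 sends $-({\bf U}_2-b_2{\bf V})$.

\vspace{2mm}{\bf Decoding}\vspace{2mm}

The relay adds $(b_1-b_2){\bf V}$ to its second observation and
obtains ${\bf Y}'={\bf U}_1-{\bf U}_2+{\bf Z}'$, where ${\bf Z}'$ is
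the noise of the second half. The vectors $({\bf Y}+{\bf Y}')/2$ and
$({\bf Y}-{\bf Y}')/2$ equal ${\bf U}_1$ and ${\bf U}_2$,
respectively, plus white Gaussian noise of variance $\frac12$. Since
$2\rho_i<\frac12\ln(1+2q_i)$, the relay can decode $T=(W_1,W_2)$ with
vanishing error probability.

\begin{lemma} \label{LEM:Feedback}
This scheme has properties (S1) and (S2).
\end{lemma}

\begin{IEEEproof}
We first pass to a simpler joint law. Replace the selection
probability $L_j/\sum_lL_l$ by the weight $L_j/K$. This defines a
probability law in which $J$ is uniform and independent of the
messages, the message codebooks, and the noise. Given all of these,
${\bf V}(J)$ has density $f(\cdot|{\bf Y})$, and the other
${\bf V}(j)$ are independent with density $f({\bf v})$. We call this
the ideal law. Its total variation distance from the true law is
$\frac12E|K^{-1}\sum_jL_j-1|$.

Let $L_j'=L_j\,1\{L_j\le e^{m(I+\epsilon/2)}\}$. Then
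$\eta=E(L_j-L_j')$ is the probability, under $f({\bf y},{\bf v})$,
that the information density exceeds $m(I+\epsilon/2)$. So $\eta\to0$
by the law of large numbers. Given ${\bf Y}$, the $L_j'$ are
independent with mean at most one, and their average has variance at
most $e^{m(I+\epsilon/2)}/K$. Hence
\begin{equation*}
E\Big|K^{-1}\sum_jL_j-1\Big|\le2\eta+e^{-m\epsilon/4}\to0,
\end{equation*}
and we may work under the ideal law. There
$({\bf U}_1,{\bf U}_2,{\bf Y},{\bf V})$ consists of $m$ independent
copies of $(U_1,U_2,Y,V)$. The energy bound in (S1) now follows from
(\ref{EQ:Energy}).

We prove (S2) for node 2; for node 1, exchange the indices. Define
\begin{align*}
\mathcal W({\bf v})&=\left\{w:
\frac{f({\bf v}|{\bf U}_1(w),{\bf U}_2)}{f({\bf v}|{\bf U}_2)}
\ge e^{m(I_1-\epsilon)}\right\},\\
\mathcal J&=\left\{j:
\frac{f({\bf V}(j)|{\bf U}_2)}{f({\bf V}(j))}\ge e^{m(I_2-\epsilon)}
\text{ and }\mathcal W({\bf V}(j))\ne\emptyset\right\}.
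\end{align*}
The list for $J$ is $\mathcal J$, and the list for $T$ is
$\mathcal W({\bf V})\times\{W_2\}$. By the law of large numbers,
$W_1\in\mathcal W({\bf V})$ and $J\in\mathcal J$ with probability
tending to one.

To bound the sizes, we apply Markov's inequality to likelihood ratios
of mean one. For $j\ne J$, the first condition in $\mathcal J$ has
probability at most $e^{-m(I_2-\epsilon)}$. The two conditions
together imply that
\begin{equation*}
\frac{f({\bf V}(j)|{\bf U}_1(w),{\bf U}_2)}{f({\bf V}(j))}
\ge e^{m(I_1+I_2-2\epsilon)}
\end{equation*}
for some $w$, which has probability at most
$M_1e^{-m(I_1+I_2-2\epsilon)}$. Using (\ref{EQ:Chain}), we get
\begin{equation*}
E|\mathcal J|\le1+e^{m(2\xi+3\epsilon)}\min\{e^{mI_1},M_1\}.
\end{equation*}
For $w\ne W_1$, the codeword ${\bf U}_1(w)$ is independent of
$({\bf V},{\bf U}_2)$, so
$E|\mathcal W({\bf V})|\le1+M_1e^{-m(I_1-\epsilon)}$. By Markov's
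inequality again, with probability at least $1-4e^{-m\epsilon}$,
\begin{equation*}
|\mathcal J|\le e^{m(2\xi+4\epsilon)}\min\{e^{mI_1},M_1\},\qquad
|\mathcal W({\bf V})|\le e^{2m\epsilon}\max\{1,M_1e^{-mI_1}\}.
\end{equation*}
The product of these two bounds is $M_1e^{k(\xi+3\epsilon)}$.
\end{IEEEproof}

\subsection{Downlink phase} \label{SUB:Downlink}

Each source already has a list of candidates for what the relay will
send. As in \cite{Tuncel}, one codeword can then serve both sources,
each at the capacity of its own link.

\begin{lemma} \label{LEM:Downlink}
Let $S$ be a random element of a finite set, known to the relay. For
$i=1,2$, suppose that node $3-i$ has a list which, with probability
tending to one, contains $S$ and has at most $e^{nD_i'}$ elements,
where $D_i'<D_i$. Suppose that $S$ and the lists are independent of
the downlink noise. Then a random code of length $n$ conveys $S$ to
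both nodes, using energy at most $nP_R$, with probability tending to
one.
\end{lemma}

\begin{IEEEproof}
Choose $P_R'<P_R$ with $D_i'<\frac12\ln(1+P_R'/\sigma_{3-i}^2)$ for
both $i$. Give each possible value of $S$ an independent codeword with
i.i.d. $\mathcal N(0,P_R')$ entries. The relay sends the codeword of
$S$, and each node searches its own list only. Conditioned on $S$ and
on a list with the stated properties, node $3-i$ faces a random
Gaussian code of rate at most $D_i'$. Its error probability vanishes,
uniformly in the conditioning, by the point-to-point coding theorem
\cite{CT}. The energy bound follows from the law of large numbers.
\end{IEEEproof}

\subsection{Achievable rate region} \label{SUB:Region}

We now prove Theorem \ref{TH:Region}. As the capacity region is
closed, we may assume that $R_i<D_i-\xi$, and that $R_i<r_i$ or
$R_i=0$. Let mode $l$ of the operating point have weight $\theta_l>0$
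and rates $r_{i,l}$. Give it a segment of length
$2\lfloor\theta_ln/2\rfloor$ and the rates
$\rho_{i,l}=r_{i,l}R_i/r_i$, or zero if $R_i=0$. A \emph{batch}
consists of one segment for each mode. It carries $n(R_i+o(1))$ nats
from node $i$.

We send $B$ batches, with independent codebooks, in $B+3$ blocks of
length $n$. Batch $b$ is scheduled as follows.
\begin{itemize}
\item Block $b$, uplink: its DF and lattice segments, and the first
halves of its feedback segments.
\item Block $b+1$, downlink: its DF and lattice labels, and its
indices $J$.
\item Block $b+2$, uplink: the second halves of its feedback segments.
\item Block $b+3$, downlink: the labels of its feedback segments.
\end{itemize}
This schedule is causal and uses at most $n$ uplink symbols per block.
All the items due on the downlink in one block form a single tuple
$S$, which is sent by Lemma \ref{LEM:Downlink} with a fresh codebook.
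A node's list for $S$ is the Cartesian product of its lists for the
items.

Consider first a system in which each decoded quantity is replaced by
its true value before further use. In that system, (S1) and (S2) apply
to every segment, and $S$ and its lists are independent of the
downlink noise. A tuple $S$ contains at most one index and one label
for each mode. They may come from different batches, but the bounds in
(S2) are deterministic, at least one, and the same for every batch.
With probability tending to one, the list of node $3-i$ thus contains
$S$ and has size at most
\begin{equation*}
\exp\{n(R_i+\xi+3\epsilon+o(1))\}.
\end{equation*}
For small $\epsilon$, Lemma \ref{LEM:Downlink} applies. The number of
decoding steps does not depend on $n$, so all of them succeed with
probability tending to one. On this event the actual system behaves
identically, and both nodes learn all labels and hence all messages.

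With probability tending to one, node $i$ spends energy at most
$Bn(p_i+\epsilon)$, which is below $(B+3)nP_i$ for small $\epsilon$.
To enforce the power constraints surely, any node about to exceed its
budget falls silent. This changes the error probability by $o(1)$.
We then fix a realization of the codebooks and of the relay's
randomization that is no worse than the average. The rates tend to
$R_iB/(B+3)$, and we let $B\to\infty$. If $\xi=0$, there are no
feedback segments, and the encoders are non-adaptive. This proves
Theorem \ref{TH:Region}.

\subsection{Gap to the cut-set bound} \label{SUB:Gap}

We first replace the power constraints by prices. For $x>0$, let
\begin{equation*}
\phi(x)=\max_{q\ge0}\{\ln(1+q)-xq\}=
\begin{cases}x-1-\ln x,&x\le1,\\0,&x\ge1.\end{cases}
\end{equation*}
This function is convex and nonincreasing. For an operating point,
define
\begin{equation*}
\Gamma_i(x)=\phi(x)+xp_i-2r_i .
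\end{equation*}
We say that the point \emph{$\gamma$-covers} the price pair
$(x_1,x_2)$ if $\Gamma_i(x_i)\le\gamma$ for $i=1,2$.

\begin{lemma} \label{LEM:Dual}
Suppose that every pair in $(0,\infty)^2$ is $\gamma$-covered by some
operating point with $\xi\le\xi_0$. Then, for all $P_1,P_2>0$ and
$\epsilon>0$, there is an operating point with $\xi\le\xi_0$,
$p_i\le P_i$, and $r_i\ge C_i-\gamma/2-\epsilon$ for $i=1,2$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal K$ be the set of operating points with $\xi\le\xi_0$.
Let $\mathcal S$ be the convex set of all $(y_1,y_2,z_1,z_2)$ such
that $y_i\le2r_i$ and $z_i\ge p_i$, $i=1,2$, for some point of
$\mathcal K$. We claim that $(2C_1-\gamma,2C_2-\gamma,P_1,P_2)$ lies
in the closure of $\mathcal S$. The lemma follows by applying this
claim to slightly smaller powers.

If the claim fails, a separating hyperplane gives $\nu_i,\mu_i$ with
\begin{equation}
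\sup_{\mathcal K}\sum_{i=1}^2(2\nu_ir_i-\mu_ip_i)
<\sum_{i=1}^2\big(\nu_i(2C_i-\gamma)-\mu_iP_i\big). \label{EQ:Sep}
\end{equation}
The coefficients are nonnegative, since within $\mathcal S$ one may
decrease $y_i$ and increase $z_i$ without limit. Every mode satisfies
$2r_i\le\ln(1+2p_i)\le p_i+1$; this uses (\ref{EQ:CS}) for lattice
modes and $p_i\ge q_i/2$ for feedback modes. Hence $2r_i-p_i\le1$ on
$\mathcal K$, and (\ref{EQ:Sep}) remains true when the same small
positive number is added to all four coefficients. So we may assume
that they are positive.

Take a point of $\mathcal K$ that $\gamma$-covers the prices
$x_i=\mu_i/\nu_i$. It satisfies
\begin{equation*}
2r_i-x_ip_i\ge\phi(x_i)-\gamma\ge2C_i-x_iP_i-\gamma .
\end{equation*}
Multiplying by $\nu_i$ and summing contradicts (\ref{EQ:Sep}).
\end{IEEEproof}

Time division covers high prices, and lattice modes cover low prices.

\begin{lemma} \label{LEM:Cover}
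Let $0<\gamma<1$. The pair $(x_1,x_2)$ is $\gamma$-covered by an
operating point with $\xi=0$ in each of the following cases.

\noindent a) $1/\phi(x_1)+1/\phi(x_2)\ge1/\gamma$, where $1/0=\infty$.

\noindent b) $x_1,x_2\le1$ and
$(1+\gamma-x_1)(1+\gamma-x_2)\ge(1-\gamma)^2$.
\end{lemma}

\begin{IEEEproof}
a) Let node 1 transmit alone for a fraction $\theta$ of the time and
node 2 for the rest, with power $[1/x_i-1]^+$ and at full rate. These
are DF modes. They give $\Gamma_1(x_1)=(1-\theta)\phi(x_1)$ and
$\Gamma_2(x_2)=\theta\phi(x_2)$. Take
$\theta=\min\{1,\gamma/\phi(x_2)\}$.

b) Put $p_i=(1+\gamma)/x_i-1$ and
\begin{equation*}
\Pi=(1+p_1)(1+p_2),\qquad \kappa=\sqrt{\frac{p_1p_2}{\Pi}},\qquad
\alpha=\frac{\sum_j\sqrt{p_j(1+p_j)}}{1+p_1+p_2}.
\end{equation*}
Use the lattice mode with $a_i=\sqrt{p_i}$ and
$u_i=\sqrt{1+p_i}/\alpha$. Since $1+p_1+p_2=\Pi(1-\kappa^2)$,
\begin{equation*}
\alpha^2N=2+p_1+p_2-\frac{\big(\sum_j\sqrt{p_j(1+p_j)}\big)^2}
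{1+p_1+p_2}=\frac{2\Pi(1-\kappa)}{\Pi(1-\kappa^2)}=\frac2{1+\kappa}.
\end{equation*}
Thus $2r_i\ge\ln\frac{(1+\gamma)(1+\kappa)}{2x_i}$, which gives
\begin{equation*}
\Gamma_i(x_i)\le\gamma-\ln\frac{(1+\gamma)(1+\kappa)}2 .
\end{equation*}
By assumption,
$(1+\gamma)\kappa=\sqrt{(1+\gamma-x_1)(1+\gamma-x_2)}\ge1-\gamma$, so
the logarithm is nonnegative.
\end{IEEEproof}

The set of modes is invariant under exchanging the two nodes. In the
rest of the proof we therefore consider only prices with
$x_1\le x_2$.

\vspace{2mm}{\bf Proof of Theorem \ref{TH:Main}b)}\vspace{2mm}

Let $\gamma=\frac1{2e}$ and $\beta=\frac12+\gamma$. By Lemma
\ref{LEM:Dual} and Theorem \ref{TH:Region}, it suffices to
$\gamma$-cover every price pair with $\xi=0$. If $x_2\ge\beta$, then
$\phi(x_2)\le\phi(\beta)<0.07<\gamma$, and Lemma \ref{LEM:Cover}a)
applies.

Let $x_2<\beta$. The function
\begin{equation*}
g(s)=(s-x_1)(s-x_2)-(s-2\gamma)^2
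\end{equation*}
is affine, and $g(x_2)\le0$. If $g(\beta)>0$, it follows that
$g(1+\gamma)>0$, and Lemma \ref{LEM:Cover}b) applies.

If $g(\beta)\le0$, use the DF mode with $p_i=\beta/x_i-1$ whose rates
lie midway between the two corner points of the MAC region:
\begin{equation*}
2r_i=\ln(1+p_i)+\frac12\ln\frac{1+p_1+p_2}{(1+p_1)(1+p_2)}
=-\ln x_i+\frac12\ln\big(\beta^2-(\beta-x_1)(\beta-x_2)\big).
\end{equation*}
The argument of the last logarithm is at least
$\beta^2-(\beta-2\gamma)^2=1/e$. Hence
$\Gamma_i(x_i)\le\beta-\frac12=\gamma$, as required.

\vspace{2mm}{\bf Proof of Theorem \ref{TH:Main}a)}\vspace{2mm}

Now let $\gamma=\frac14\ln2=0.17328\ldots$. We $\gamma$-cover every
price pair with $\xi\le\gamma/2$. Three fixed operating points suffice
for the pairs missed by Lemma \ref{LEM:Cover}. Let
$\mathsf A(q)=(\frac12\ln(1+q),0,q,0,0)$ be the DF mode in which node
1 transmits alone, and put
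\begin{align*}
\omega_1&=0.5\,\mathsf L(1.53,1.53;1.86,1.86)
+0.5\,\mathsf F(1.2,1.2;\tfrac12),\\
\omega_2&=0.5\,\mathsf L(1.76,1.45;2.04,1.80)
+0.4\,\mathsf F(2,1;\tfrac12)+0.1\,\mathsf A(2.7),\\
\omega_3&=0.7\,\mathsf L(1.93,1.32;2.16,1.74)+0.3\,\mathsf A(3.3).
\end{align*}
Their overheads are $\frac18\ln2$, $\frac1{10}\ln2$, and $0$, none of
which exceeds $\gamma/2$. The three lattice modes have $N=1.2178$,
$1.2009$, and $1.2293$. The two feedback modes have powers
$(\frac{57}{55},\frac{57}{55})$ and $(1.6,0.9)$. Substitution in
(\ref{EQ:Lmode}) and (\ref{EQ:Fmode}) gives Table \ref{TAB:Points}.

\begin{table}[ht]
\caption{The three operating points (values rounded to four decimals)}
\label{TAB:Points}
\centering
\begin{tabular}{ccccccc}
\hline
point & $i$ & $p_i$ & $2r_i$ & interval for $x_i$ &
$\Gamma_i$ at left end & $\Gamma_i$ at right end\\ \hline
$\omega_1$ & $1,2$ & 1.6886 & 0.8280 & $[0.32,0.43]$ & 0.1718 & 0.1721\\
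$\omega_2$ & $1$ & 2.4588 & 1.0741 & $[0.26,0.32]$ & 0.1722 & 0.1721\\
$\omega_2$ & $2$ & 1.4113 & 0.7160 & $[0.37,0.46]$ & 0.1704 & 0.1697\\
$\omega_3$ & $1$ & 3.5974 & 1.3712 & $[0.18,0.26]$ & 0.1711 & 0.1712\\
$\omega_3$ & $2$ & 1.2197 & 0.6309 & $[0.42,0.48]$ & 0.1688 & 0.1685\\
\hline
\end{tabular}
\end{table}

All entries in the last two columns are below $0.1723<\gamma$. Since
$\Gamma_i$ is convex, each $\omega_j$ $\gamma$-covers the whole product
of its two intervals.

Next divide the range of $x_1$ into the six strips $(x^-,x^+]$ of
Table \ref{TAB:Strips}, where $1/\phi(0)$ means $0$.

\begin{table}[ht]
\caption{Covering of the price pairs (columns four and five are rounded)}
\label{TAB:Strips}
\centering
\begin{tabular}{cccccc}
\hline
$(x^-,x^+]$ & $\ell$ & $h$ & $(1+\gamma-x^+)(1+\gamma-\ell)$ &
$1/\phi(x^-)+1/\phi(h)$ & remaining pairs\\ \hline
$(0,0.10]$ & 0.53 & 0.53 & 0.6904 & 6.065 & none\\
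$(0.10,0.16]$ & 0.498 & 0.498 & 0.6843 & 5.837 & none\\
$(0.16,0.18]$ & 0.485 & 0.485 & 0.6837 & 5.801 & none\\
$(0.18,0.26]$ & 0.42 & 0.48 & 0.6880 & 5.791 & $\omega_3$\\
$(0.26,0.32]$ & 0.37 & 0.46 & 0.6854 & 5.875 & $\omega_2$\\
$(0.32,\infty)$ & -- & 0.43 & -- & 5.827 & $\omega_1$\\
\hline
\end{tabular}
\end{table}

We have $(1-\gamma)^2<0.6835$ and $1/\gamma<5.771$. By monotonicity,
the fourth column shows that Lemma \ref{LEM:Cover}b) covers all pairs
of a strip with $x_2\le\ell$. Likewise, the fifth column shows that
Lemma \ref{LEM:Cover}a) covers those with $x_2\ge h$. Nothing remains
in the first three strips. In the fourth and fifth, the pairs with
$\ell<x_2<h$ lie in the rectangles of $\omega_3$ and $\omega_2$. In the
last strip, the remaining pairs satisfy $0.32<x_1\le x_2<0.43$ and are
covered by $\omega_1$.

Lemma \ref{LEM:Dual} thus provides, for every $\epsilon>0$, an
operating point with $p_i\le P_i$, $\xi\le\frac18\ln2$, and
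$r_i\ge[C_i-\frac18\ln2-\epsilon]^+$. If both $D_i$ exceed
$\frac18\ln2$, the result follows from Theorem \ref{TH:Region} as
$\epsilon\to0$. Otherwise one of the two claimed rates is zero. The
other node can then reach its cut-set bound, by Theorem
\ref{TH:Region} applied to the DF mode in which it transmits alone.
This completes the proof of Theorem \ref{TH:Main}.

\section{Conclusion} \label{SEC:Conclusion}

For the full-duplex Gaussian TRC without a direct link, the cut-set
bound can be approached to within $\frac18$ bit per user for all powers
and noise variances, and to within $0.1327$ bit with non-adaptive
encoders. The second constant is the limit of time sharing between the
lattice and DF modes. The step to $\frac18$ bit comes from converting
spare downlink rate into uplink power. We do not claim that either
constant is the best possible for the channel, and we have not proved
that adaptation strictly enlarges the capacity region.

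\end{document}
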